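\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dft}{def}
\allowdisplaybreaks

\title{\Large\textbf{Optimal Density of Observations and Actuators for Time-Varying Advection-Diffusion Systems on a Torus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal location of $m$ point sensors is studied in the limit $m\to\infty$. The system is a time-varying, uniformly parabolic advection-diffusion equation with smooth coefficients on a torus, with model error and initial state of Mat\'ern type. The cost is the nuclear norm of the covariance of the Kalman filter or smoother. The sensor noise $\sigma\ge0$ may depend on $m$, provided that $m/\sigma^2\to\infty$. For every asymptotic noise regime, the leading term of the minimal cost and the limit distributions of the optimal locations are characterized by a convex problem over probability measures. Depending on the regime, this problem is a power law, is given by a cell problem, or contains a nonlocal term. A necessary and sufficient condition is obtained for the usual convex relaxation to be asymptotically exact. The results carry over to point actuators by duality and yield explicit optimal densities for standard models.
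\end{abstract}
\noindent\textbf{Keywords:} Advection-diffusion, $\Gamma$-convergence, Kalman filter, Kalman smoother, optimal observation location

\section{Introduction}
The accuracy with which a distributed system can be estimated or controlled depends on where its sensors and actuators stand. Bensoussan \cite{Ben} posed the choice of sensor locations as an optimization problem for a Riccati equation, and Geromel \cite{Ger} gave a convex formulation for actuators. Morris \cite{Mor} proved that optimal actuator locations exist and can be approximated in finite dimensions. Wu, Jacob and Elbern \cite{WJE} developed such a theory for time-varying systems on a finite-time horizon, including the Kalman filter and smoother, with the aim of placing observations in atmospheric transport models. Related existence results and algorithms are found in \cite{BR}, \cite{SK}. In these works the number of devices is fixed, and the locations themselves are obtained numerically.

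For the design of an observation network one would like to know more: where the optimal locations lie, how small the error can be made, and when the number of sensors can be traded against their quality. Zhang and Morris \cite{ZM} showed that several inaccurate sensors can do as well as an accurate one. Wang, Agrawal and Panagou \cite{WAP} bounded the covariance for randomly located sensors in terms of one parameter that combines number and noise. Relaxations of the design to a measure \cite{KW}, \cite{PSW}, \cite{MDH} likewise retain only the total precision. For static random functions, asymptotically optimal design densities on an interval go back to Sacks and Ylvisaker \cite{SY}, see also \cite{Rit}, and noisy random designs are treated in \cite{LG}. Limit densities are also known for quantization \cite{Zad}, \cite{BW}, \cite{BJR} and for an elliptic location problem \cite{BSV}. From the last four papers we take the decomposition into blocks and the use of $\Gamma$-convergence. To our knowledge, no corresponding result has been published for the Kalman filter of a parabolic system.

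In this paper we answer the three questions for many point sensors with equal, independent noise $\sigma\ge0$. The system is uniformly parabolic with smooth coefficients on the $d$-dimensional torus. Its model error is white in time and has a positive amplitude and a spatial spectrum of order $|\xi|^{-2s}$, where $s\ge0$ and $\alpha=2s+2-d>0$. The initial state has the same regularity as the solution. If the total precision $S=m/\sigma^2$ tends to infinity, the minimal cost has the order
\[
m^{-\alpha/d}+\begin{cases}S^{-\alpha/(2s+4)},&s<d,\\ S^{-1/2}\log S,&s=d,\\ S^{-1/2},&s>d.\end{cases}
\]
For every limit of the ratio of these two terms, we characterize the leading constant and the limit distributions of the optimal locations. For $s<d$ the error is governed by a local space-time cell problem. For $s\ge d$ it splits into an interpolation error between the sensors and an error from tracking fast fluctuations in time, which is nonlocal in space if $s>d$. The convex relaxation is asymptotically exact if and only if the first term is negligible. Two points remain open. When the first term is not negligible, the cell constants are given variationally and not in closed form. When $s<d$ and the two terms are comparable, we do not prove that the limit distribution is unique.

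In Section \ref{s2} we express the covariance by a variational formula and derive a priori estimates. The cell problem is studied in Section \ref{s3}. In Section \ref{s4} we localize the covariance, without any separation assumption on the sensors. Section \ref{s5} contains the main result, Theorem \ref{main}, the criterion for the relaxation and the dual statement for actuators. Finally, explicit densities are computed in Section \ref{s6}.

\section{Kalman filter and smoother with point observations}\label{s2}
Let $\T=\R^d/\Z^d$, $\Lambda=(I-\Delta)^{1/2}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We write $\|\cdot\|$ for $L^2$ norms and $\|f\|_l=\|\Lambda^lf\|$ for the norm of $H^l=H^l(\T)$. We fix a real $s\ge0$ and put
\[
\alpha=2s+2-d,\qquad n=2s+4,\qquad\text{assuming }\alpha>0.
\]
Let $A(t)u=-\operatorname{div}(K\nabla u)+v\cdot\nabla u+cu$. The system and its observations on $[0,T]$ are
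\begin{align}
du+A(t)u\,dt&=b\,\Lambda^{-s}dW,\qquad u(0)=b_0\Lambda^{-s-1}\zeta,\label{sys}\\
dy_i&=u(t,r_i)\,dt+\sigma\,dW_i,\qquad i=1,\dots,m.\label{obs}
\end{align}
Here $K,v,c,b$ are smooth on $[0,T]\times\T$, $b_0$ is smooth on $\T$, $K$ is symmetric and positive definite, and $b,b_0>0$. The cylindrical Wiener process $W$, the spatial white noise $\zeta$ and the Brownian motions $W_i$ are independent. Locations may coincide, and $\sigma=0$ is allowed.

We fix $\tau\in[0,T]$ and denote by $P_r(\tau|T)$ the conditional covariance of $u(\tau)$ in $L^2(\T)$ given \eqref{obs}. The case $\tau=T$ is the Kalman filter, and $\tau<T$ is the Kalman smoother.

\medskip\noindent{\bf Optimal Observation Location Problem:} Minimize the nuclear norm $\ell(r)=\tr P_r(\tau|T)$ over $r\in\T^m$.

\medskip
We write $\hat\ell_m=\inf_r\ell(r)$, $\mu_r=\frac1m\sum_i\delta_{r_i}$ and $S=m/\sigma^2\in(0,\infty]$. Let
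\[
\cH=L^2(0,T;H^{s+2})\cap H^1(0,T;H^s)\subset C([0,T];H^{s+1}).
\]
Point evaluations are bounded on $\cH$, because $\alpha>0$. By G\aa rding's inequality in the triple $H^{s+2}\subset H^{s+1}\subset H^s$ and Lions' theorem \cite[Chapter 3]{LM}, the map $u\mapsto(u(0),u_t+Au)$ is an isomorphism of $\cH$ onto $H^{s+1}\times L^2(0,T;H^s)$. Hence
\[
E(u)=\|u(0)/b_0\|_{s+1}^2+\int_0^T\|(u_t+Au)/b\|_s^2\,dt
\]
is the square of an equivalent norm. For a finite measure $\mu$ we put, with $\infty\cdot0=0$,
\[
\cE(u)=E(u)+S\iint u^2\,d\mu\,dt,\qquad
p(x)=\sup_{\cE(u)\le1}u(\tau,x)^2=\sup_u\big(2u(\tau,x)-\cE(u)\big).
\]
A quadratic form and its bilinear form are denoted by the same letter.

\begin{lemma}
If $\mu=\mu_r$, then $p(x)$ is the conditional variance of $u(\tau,x)$. In particular, $\ell(r)=\int_\T p\,dx$.
\end{lemma}
\begin{proof}
The random variable $u(t,x)$ is the value of the isonormal process of $(\cH,E)$ at the representer of the evaluation at $(t,x)$. Let $k$ be the representer at $(\tau,x)$, and let $Hu=(u(\cdot,r_i))_i\in L^2(0,T;\R^m)$. The estimator $\int\varphi\cdot dy$ has the error variance $E(k-H^*\varphi)+\sigma^2\|\varphi\|^2$. The infimum over $\varphi$ is $E(k,(I+\sigma^{-2}H^*H)^{-1}k)$ if $\sigma>0$. If $\sigma=0$, it is the squared norm of the projection of $k$ onto $\ker H$. Both equal $p(x)$.
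\end{proof}

From now on $m\to\infty$, possibly along a subsequence, and $\sigma=\sigma_m$. We define
\[
g=g(S)=\begin{cases}S^{-\alpha/n},&s<d,\\ S^{-1/2}\log S,&s=d,\\ S^{-1/2},&s>d,\end{cases}\qquad e=g+m^{-\alpha/d},
\]
with $g(\infty)=0$, and we assume
\begin{equation}\label{regime}
S\to\infty,\qquad g/e\to\theta\in[0,1].
\end{equation}
The second condition always holds along subsequences. The local length scale is $h=m^{-1/d}$ if $\theta<1$, and $h=\max\{m^{-1/d},S^{-1/n}\}$ if $\theta=1$. For large $m$,
\begin{equation}\label{scales}
mh^d\ge1,\qquad Sh^n\ge1/C,\qquad h^\alpha\le Ce.
\end{equation}
More precisely, there are three cases.
\begin{enumerate}
\item If $\theta<1$, then $h^\alpha/e\to1-\theta$ and $Sh^n\to\lambda\in(0,\infty]$. Here $\lambda=((1-\theta)/\theta)^{n/\alpha}$ for $s<d$, and $\lambda=\infty$ for $s\ge d$.
\item If $\theta=1$ and $s<d$, then $h^\alpha=g$, $Sh^n=1$ and $mh^d\to\infty$. We put $\lambda=0$.
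\item If $\theta=1$ and $s\ge d$, then $h^\alpha=o(e)$.
\end{enumerate}
Constants $C$ may depend on the system, $\tau$ and $\theta$, and subscripts show further dependence. The symbol $o(\cdot)$ refers to $m\to\infty$ with the auxiliary parameters fixed.

\begin{definition}
A \emph{layout} is a sum $\mu$ of at most $3m$ point masses $1/m$. For $q\in\mathbb N$, it is \emph{$q$-regular} if it has at least $\lceil mh^d\rceil$ of them at each point of the lattice $N^{-1}\Z^d/\Z^d$, where $N=\lfloor1/(qh)\rfloor$.
\end{definition}
Adding at most $2q^{-d}m$ sensors makes any $\mu_r$ $q$-regular.

\begin{lemma}
If $\mu$ is $q$-regular and $l>d/2$, then
\begin{equation}\label{samp}
\|f\|^2\le C_{q,l}\Big(\int f^2d\mu+h^{2l}\|f\|_l^2\Big),\qquad f\in H^l.
\end{equation}
\end{lemma}
\begin{proof}
The mean of $f^2$ over the lattice is at most $(2q)^d\int f^2d\mu$. It equals $\sum_\xi|\sum_{j\in\Z^d}\hat f(\xi+2\pi Nj)|^2$, where $\xi$ runs through $2\pi\Z^d\cap[-\pi N,\pi N)^d$. By the Cauchy--Schwarz inequality, the inner sums over $j\ne0$ have an $\ell^2$ norm of at most $C_lN^{-l}\|f\|_l$. The same bound holds for $\hat f$ outside this cube.
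\end{proof}

Next we remove the time dependence. We shift $\tau$ to the origin and put $J=(-\infty,0]$ if $\tau=T$, $J=\R$ if $0<\tau<T$, and $J=[0,\infty)$ if $\tau=0$. Unless a time is indicated, $K$ and $b$ now denote the coefficients at time $\tau$. Let $A_0u=-K:\nabla^2u+c_0u$, where $c_0$ is so large that $\langle A_0u,u\rangle_{s+1}\ge\|u\|_{s+2}^2/C$. On $\cH_J=L^2(J;H^{s+2})\cap H^1(J;H^s)$ we define
\[
E_J(u)=1_{\tau=0}\|u(0)/b_0\|_{s+1}^2+\int_J\|(u_t+A_0u)/b\|_s^2\,dt.
\]
By the energy estimate in $H^{s+1}$, this is the square of an equivalent norm. We define $\cE_J$ and $p_J$ as before, with the evaluation at $(0,x)$.

\begin{lemma}\label{time}
We have $p=(1+o(1))p_J$, uniformly in $x$ and in $q$-regular layouts.
\end{lemma}
\begin{proof}
Fix a smooth $\vartheta$ with support in $(-1,1)$ and $0\le\vartheta\le\vartheta(0)=1$. Let $\cE(u)\le1$ or $\cE_J(u)\le1$. By \eqref{scales} and \eqref{samp} with $l=s+2$,
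\begin{equation}\label{L2}
\|u\|_{L^2L^2}\le C_qh^{s+2},
\end{equation}
and interpolation gives $\|u\|_{L^2H^s}\le C_qh^2$. So the respective form of $\vartheta(t/h)u$ is at most $1+C_qh$, and the value at $(0,x)$ is unchanged. A function supported in $|t|\le h$ satisfies $\|u\|_{L^2H^{s+1}}\le Ch^{1/2}\|u\|_\cH$, and the coefficients vary by $O(h)$ on this interval. For such functions $E=(1+O(h^{1/2}))E_J$.
\end{proof}

Put $c_\tau=1$ for $\tau\in\{0,T\}$, $c_\tau=1/2$ otherwise, and $\gamma^2=2c_\tau/\pi$. The cosine transform
\[
u_\omega=\gamma\int_Ju(t)\cos\omega t\,dt,\qquad\omega>0,
\]
is unitary on $L^2(J)$ for a half-line. For $J=\R$ it is unitary on even functions and annihilates odd ones. In both cases $u(0)=\gamma\int_0^\infty u_\omega\,d\omega$.

Let $u^\delta(t)$ be the mean of $u(t+t')$ over $t'\in J\cap[-\delta h^2,\delta h^2]$. With $\varepsilon=S^{-1/2}$, $z_*=S^{-d/n}$ and $L>2$, we define a band of fast frequencies $B=\{\omega:\varepsilon\omega\in\cZ\}$ by
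\[
\cZ=\begin{cases}\emptyset,&s<d\text{ or }\theta=0,\\ [z_*^{1-1/L},z_*^{1/L}],&s=d,\ \theta>0,\\ [1/L,L],&s>d,\ \theta>0.\end{cases}
\]
Since $h^2/\varepsilon\ge S^{s/n}/C$, we have $h^2\omega\to\infty$ uniformly on $B$.

\begin{lemma}\label{apriori}
Let $\mu$ be $q$-regular. Then $p_J\le C_qe$. Further, for $\eta>0$ there are $\delta_0$ and $L$, depending on $\eta$ and $q$, such that for each fixed $\delta_1\in(0,\delta_0)$
\[
\Big|u(0,x)-u^\delta(0,x)-\gamma\int_Bu_\omega(x)\,d\omega\Big|^2\le\eta e+o(e),
\]
uniformly in $x$, $\mu$, $\delta\in[\delta_1,\delta_0]$ and $\cE_J(u)\le1$.
\end{lemma}
\begin{proof}
Let $\mathfrak n(\omega)=\omega^2\|u_\omega\|_s^2+\|u_\omega\|_{s+2}^2+S\int u_\omega^2d\mu$, so that $\int\mathfrak n\,d\omega\le C$. By \eqref{samp} with $l=s+2$, we have $h^{-n}\|u_\omega\|^2\le C_q\mathfrak n$. If $s\ge d$, the choice $l=s$ also gives $\min\{S,\omega^2h^{-2s}\}\|u_\omega\|^2\le C_q\mathfrak n$. We apply the Cauchy--Schwarz inequality to the Fourier series of $u_\omega$, distinguishing the two values of this minimum, and obtain
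\[
|u_\omega(x)|^2\le C_q\mathfrak n(\omega)\big(a_1(\omega)+a_2(\omega)\big).
\]
Here
\[
a_1(\omega)=h^{\alpha+2}a_0(h^2\omega),\qquad a_0(\omega)=\int_{\R^d}\frac{d\xi}{\omega^2\mathfrak w(\xi)^2+\langle\xi\rangle^n},
\]
with $\mathfrak w=|\xi|^s$ for $s<d$ and $\mathfrak w=\langle\xi\rangle^s$ for $s\ge d$. The term $a_2$ is zero if $s<d$ or $S=\infty$. Otherwise, with $z=\varepsilon\omega$,
\[
a_2(\omega)=\sum_{\xi\in2\pi\Z^d}\frac1{\omega^2\langle\xi\rangle^{2s}+\langle\xi\rangle^n+S}\le C\varepsilon^2\min\{z^{-2},z^{-d/s},z_*^{-1}\}.
\]
We have $\int a_0\,d\omega=\frac\pi2\int\mathfrak w^{-1}\langle\xi\rangle^{-s-2}d\xi<\infty$ and $\int a_2\,d\omega\le Cg$. This proves the first claim.

The expression in the second claim is at most
\[
C_q\int_0^\infty\Big|1_{B^c}(\omega)-\frac{\sin\delta h^2\omega}{\delta h^2\omega}\Big|^2(a_1+a_2)\,d\omega.
\]
The part over $B$ is $o(e)$. Outside $B$, the term $a_1$ contributes at most $C_qh^\alpha\int\min\{2,\delta_0\omega\}^2a_0\,d\omega$, and this integral tends to zero with $\delta_0$. If $B=\emptyset$, then $\int a_2=o(e)$. Otherwise $\int_{B^c}a_2$ is at most $Cg(L^{d/s-1}+L^{-1})$ for $s>d$, and at most $Cg/L+C\varepsilon$ for $s=d$.
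\end{proof}

\section{The cell problem for frozen coefficients}\label{s3}
For a centre $x_0\in\T$ we rescale by
\begin{equation}\label{resc}
u(t,x_0+hy)=h^{\alpha/2}U(t/h^2,y),\qquad y\in\T_h=\R^d/h^{-1}\Z^d.
\end{equation}
Let $\Lambda_h$ have the symbol $|\xi|_h=(h^2+|\xi|^2)^{1/2}$, and let $\mathcal LU=(U_t-K:\nabla^2U+h^2c_0U)/b$, with the coefficients taken at $x_0+hy$. Then $\cE_J(u)=E^h(U)+\iint U^2d\nu\,dt$, where
\[
E^h(U)=1_{\tau=0}\|\Lambda_h^{s+1}(U(0)/b_0)\|^2+\int_J\|\Lambda_h^s\mathcal LU\|^2dt,\qquad\nu=Sh^nX,
\]
and $X$ is $h^{-d}$ times the image of $\mu$. If $\theta<1$, then $X$ is the counting measure of the rescaled sensors.

Let $D_R=(-R/2,R/2)^d$. We denote by $\cW_R$ the space of all $V$ in $L^2(J;H^{s+2}(\R^d))\cap H^1(J;H^s(\R^d))$ with support in $\{|t|\le R^2\}\times\overline{D_R}$. With $\Lambda_0=(-\Delta)^{1/2}$ on $\R^d$, the form frozen at $x$ is
\[
E_x(V)=1_{\tau=0}\frac{\|\Lambda_0^{s+1}V(0)\|^2}{b_0(x)^2}+\int_J\frac{\|\Lambda_0^s(V_t-K(x):\nabla^2V)\|^2}{b(x)^2}\,dt.
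\]

\begin{lemma}\label{freeze}
$E_x^{1/2}$ is an equivalent norm on $\cW_R$, and $E_{x'}\le(1+C|x-x'|)E_x$ with $C$ independent of $R$. For fixed $R$, we have $E^h=(1+o(1))E_{x_0}$ on $\cW_R$, uniformly in $x_0$.
\end{lemma}
\begin{proof}
For $f=\hat V(\cdot,\xi)$ and $a=K(x)\xi\cdot\xi$ we have
\begin{equation}\label{square}
|f'+af|^2=|f'|^2+a^2|f|^2+a(|f|^2)'.
\end{equation}
The integral of the last term can be negative only if $\tau=0$, and then the initial term of $E_x$ controls it. So $E_x(V)$ is comparable to $\int_J\|\Lambda_0^sV_t\|^2+\|\Lambda_0^{s+2}V\|^2dt$, uniformly in $x$ and $R$. Together with Poincar\'e's inequality, this gives the first two claims.

Let $l\ge0$ and let $f\in H^l(\R^d)$ be supported in $\overline{D_R}$. Its norms in $H^l(\R^d)$ and $H^l(\T_h)$ are uniformly equivalent, by interpolation between integers. The number $\|\Lambda_0^lf\|^2$ is the mean over $\xi'\in[-\pi h,\pi h]^d$ of
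\[
h^d\sum_{\xi\in2\pi h\Z^d}|\xi+\xi'|^{2l}|\hat f(\xi+\xi')|^2.
\]
Here $|\xi+\xi'|^l=|\xi|_h^l+o(1)\langle\xi\rangle^l$, and $(\exp(-i\xi'\cdot y)-1)f$ has $H^l$ norm at most $C_Rh\|f\|_{H^l}$. Hence $\|\Lambda_h^lf\|=\|\Lambda_0^lf\|+o(1)\|f\|_{H^l}$. Finally, the rescaled coefficients differ from the frozen ones by $O(h)$ in every $C^j$ norm on bounded sets.
\end{proof}

For a measure $\nu$, whose atoms may have infinite mass, we put
\begin{align*}
p_R(x;y,\nu)&=\sup_{V\in\cW_R}\Big(2V(0,y)-E_x(V)-\iint V^2d\nu\,dt\Big),\\
F_R(x;\nu)&=R^{-d}\int_{D_R}p_R(x;y,\nu)\,dy.
\end{align*}
These quantities are at most $C_R$ and decrease with $\nu$. Since $s+2>d/2+1$, the functions $y\mapsto\int V^2dt$ with $E_x(V)\le1$ are uniformly Lipschitz. So $p_R$ is weakly continuous on finite measures. For fixed $X$ we also have $p_R(x;y,\lambda X)\to p_R(x;y,\infty X)$ as $\lambda\to\infty$, because $(I+\lambda H^*H)^{-1}$ converges strongly to the projection onto $\ker H$ for every bounded $H$.

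\begin{definition}
For $\lambda\in(0,\infty]$ and $\rho>0$ let
\[
\Phi_{\lambda,R}(x,\rho)=\inf\Big\{\sum_it_iF_R(x;\lambda X_i):\ \sum_it_iX_i(D_R)\le\rho R^d\Big\}.
\]
The infimum runs over finitely many weights $t_i\ge0$ with sum one and finite counting measures $X_i$ on $D_R$, with multiple points allowed. For $\lambda=0$ we admit all finite measures $X_i$ and use $F_R(x;X_i)$. The \emph{cell function} is $\Phi_\lambda=\sup_R\Phi_{\lambda,R}$, and $\Phi_\lambda(x,0)=\infty$.
\end{definition}

With $a=K(x)\xi\cdot\xi$, $\mathfrak q=b(x)^2|\xi|^{-2s}$ and $\Gamma=(a^2+\rho\mathfrak q)^{1/2}$, we define
\begin{equation}\label{symbol}
\varpi_\rho(\xi)=\begin{cases}\mathfrak q/(\Gamma+a),&\tau=T,\\ \mathfrak q/(2\Gamma),&0<\tau<T,\\ \big((\Gamma-a)/\mathfrak q+|\xi|^{2s+2}/b_0(x)^2\big)^{-1},&\tau=0,\end{cases}
\end{equation}
and $\psi(x)=(2\pi)^{-d}\int\varpi_1\,d\xi$. The integrand has the order $|\xi|^{-s}$ at zero and $|\xi|^{-2s-2}$ at infinity, so $\psi$ is finite exactly for $s<d$.

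\begin{theorem}\label{cell}
We have $\Phi_\lambda=\lim_{R\to\infty}\Phi_{\lambda,R}$. This function is convex and nonincreasing in $\rho$, and $\Phi_\lambda(x',\rho)\le(1+C|x-x'|)\Phi_\lambda(x,\rho)$. Moreover:
\begin{enumerate}
\item $\Phi_\infty(x,\rho)=Z(x)\rho^{-\alpha/d}$ with $0<Z<\infty$. If $K=\kappa(x)I$ and $\tau>0$, then $Z=Z_*b^2/\kappa$, where $Z_*$ depends only on $d$, $s$ and $J$.
\item If $s<d$, then $\Phi_0(x,\rho)=\psi(x)\rho^{-\alpha/n}$.
\item If $s<d$, $0<\lambda<\infty$ and $\rho>0$, then $\Phi_0(x,\lambda\rho)<\Phi_\lambda(x,\rho)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By definition, $\Phi_{\lambda,R}$ is convex and nonincreasing in $\rho$, and Lemma \ref{freeze} gives the dependence on $x$. For large $R'$, disjoint translates of $D_R$ fill a fraction $\beta$ of $D_{R'}$, with $\beta\to1$ as $R'\to\infty$. The corresponding translates of $\cW_R$ lie in $\cW_{R'}$. Hence $\Phi_{\lambda,R'}(x,\rho)\ge\beta\Phi_{\lambda,R}(x,\rho/\beta)$, and the supremum is a limit. The same argument shows that the limit is unchanged if the time window $R^2$ is multiplied by a constant.

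For finiteness, let $\lambda=\infty$, or let $\lambda>0$ and $s<d$. Take $m=(qN)^d$, $h=m^{-1/d}$ and $Sh^n=\lambda$, and let $\mu$ consist of the lattice alone. As $N\to\infty$, Lemmas \ref{apriori} and \ref{freeze} give $F_R(x;\lambda X)\le C_{q,\lambda}$ for all $R$, where $X$ counts $q\Z^d\cap D_R$. So $\Phi_\lambda(x,\rho)<\infty$ for $\rho>q^{-d}$, and $q$ is arbitrary.

1. The substitution $V\mapsto\beta^{\alpha/2}V(t/\beta^2,y/\beta)$ preserves $E_x$. Thus $\Phi_{\infty,\beta R}(x,\rho)=\beta^\alpha\Phi_{\infty,R}(x,\beta^d\rho)$, which gives the power law. For $R<1$ and $\rho=1$, empty cells have weight at least $1-R^d$, so $Z\ge(1-R^d)F_R(x;0)>0$. For $K=\kappa I$ we substitute $t\mapsto\kappa t$.

2. Consider the functional $2V(0,0)-E_x(V)-\rho\|V\|^2$ on $C_c^\infty(J\times\R^d)$. By \eqref{square}, the contribution of $f=\hat V(\cdot,\xi)$ to $E_x+\rho\|\cdot\|^2$ is at least $|f(0)|^2/\varpi_\rho(\xi)$, with equality for $f=f(0)\exp(-\Gamma|t|)$. So the functional is at most
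\[
(2\pi)^{-d}\int\varpi_\rho\,d\xi=\psi(x)\rho^{-\alpha/n},
\]
which is its value at the function $V^\rho$ with $\hat V^\rho=\varpi_\rho\exp(-\Gamma|t|)$. Truncating to $1/j<|\xi|<j$ and then approximating in $H^1(J;H^{s+2})$, we see that test functions approach $V^\rho$ in the norm of $E_x+\rho\|\cdot\|^2$. So the bound is the supremum. The same bound gives $F_R(x;\rho\,dy)\le\psi\rho^{-\alpha/n}$.

Conversely, fix a test function $V$ and use $V_y=V(\cdot,\cdot-y)$ in $p_R(x;y,X)$ whenever $V_y\in\cW_R$. Integration over $y$ gives
\[
F_R(x;X)\ge2V(0,0)-E_x(V)-R^{-d}X(D_R)\|V\|^2-C_V/R
\]
for large $R$. We average over a mixture, let $R\to\infty$ and maximize over $V$.

3. Fix a test function $V'$ with $\langle V^{\lambda\rho},V'\rangle>0$, and a radius $r_0$ such that a ball of radius $2r_0$ has volume $1/(2\rho)$. For a counting measure $X$, let $\varphi$ be the indicator function of the $r_0$-neighbourhood of its points, convolved with a fixed mollifier of radius $r_0$. Then $\varphi=1$ at these points, $\int\varphi\le X(D_R)/(2\rho)$, and the derivatives of $\varphi$ are bounded independently of $X$.

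We repeat the last computation with $V_y-\beta\varphi V'_y$, where $0<\beta<1$. By translation invariance, $\int_{\R^d}E_x(V_y,\varphi V'_y)\,dy=E_x(V,V')\int\varphi$. Therefore
\begin{align*}
F_R(x;\lambda X)\ge{}&2V(0,0)-E_x(V)-\lambda R^{-d}X(D_R)\|V-\beta V'\|^2\\
&+2\beta\big(E_x(V,V')-V'(0,0)\big)R^{-d}\!\int\varphi-C_1\beta^2-C_2/R.
\end{align*}
Both constants are independent of $X$ and $R$, and $C_1$ is also independent of $V$. As $V\to V^{\lambda\rho}$, the bracket tends to $-\lambda\rho\langle V^{\lambda\rho},V'\rangle<0$. We average over a mixture, let $R\to\infty$, and then let $V\to V^{\lambda\rho}$. This gives
\[
\Phi_\lambda(x,\rho)\ge\Phi_0(x,\lambda\rho)+\beta\lambda\rho\langle V^{\lambda\rho},V'\rangle-(C_1+\lambda\rho\|V'\|^2)\beta^2,
\]
and a small $\beta$ proves the claim.
\end{proof}

\section{Localization of the error covariance}\label{s4}
The form $\cE_J$ does not control the large spatial scales of $u_t$ well enough for a cutoff in space. We therefore localize the time average $u^\delta$ first and treat the fast frequencies separately.

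\begin{lemma}\label{local}
For $q$ and $\eta,\delta_0>0$ there are $R_0$ and $\delta_1>0$ with the following property for large $m$. If $\mu$ is $q$-regular, $x\in\T$ and $\cE_J(u)\le1$, then some $\delta\in[\delta_1,\delta_0]$ satisfies
\[
u^\delta(0,x)^2\le(1+\eta)h^\alpha p_{R_0}(x;0,\nu),
\]
where $\nu$ is rescaled about $x$.
\end{lemma}
\begin{proof}
We use \eqref{resc} with centre $x$. By \eqref{L2}, $U$ is bounded by $C_q$ in $L^2(J;H^{s+2}(\T_h))$. Choose $\chi\in C_c^\infty(D_1)$ with $\chi\ge0$, $\hat\chi\ge0$ and $\chi(0)=1$, and put $\chi_0=\chi(\cdot/R_0)$. On $\T_h$ we have $\chi_0=\sum c_\xi\exp(i\xi\cdot y)$ with $c_\xi\ge0$ and $\sum c_\xi=1$. If $hR_0\le1$, then also $\sum c_\xi|\xi|^l\le C_lR_0^{-l}$. Since $|\xi+\xi'|_h\le|\xi|_h+|\xi'|$, Minkowski's inequality gives, for $l,\beta>0$,
\begin{equation}\label{cut}
\|\Lambda_h^l(\chi_0f)\|\le(1+\beta)\|\Lambda_h^lf\|+C_{l,\beta}R_0^{-l}\|f\|.
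\end{equation}
For $l=0$ this holds without the last term.

Let $\delta=2^{-i}$ with $M<i\le2M$ and $2^{-M}\le\delta_0$, and put
\[
V=\vartheta(t/R_0^2)\,\chi_0\,U^\delta\in\cW_{R_0}.
\]
Then $V(0,0)=U^\delta(0,0)$ and $\iint V^2d\nu\,dt\le\iint U^2d\nu\,dt$. We have $\mathcal LU^\delta=(\mathcal LU)^\delta$ and $\|\mathcal LU^\delta\|_{L^2L^2}\le C_q/\delta$. The commutator of $\mathcal L$ with the two cutoffs, applied to $U^\delta$, is at most $C_q/R_0$ in $L^2H^s$. By \eqref{cut},
\begin{equation}\label{bulk}
\|\Lambda_h^s\mathcal LV\|_{L^2L^2}\le(1+\beta)\|\Lambda_h^s\mathcal LU\|_{L^2L^2}+\beta
\end{equation}
if $R_0$ is large in terms of $q$, $M$ and $\beta$.

If $\tau=0$, we also need the initial term. Put $\tilde U=U/b_0$, $f=\hat{\tilde U}(\cdot,\xi)$ and
\[
\mathfrak m(\xi)^2=\int_J|\xi|_h^{2s}|f'|^2+|\xi|_h^{2s+4}|f|^2dt,
\]
so that $h^d\sum_\xi\mathfrak m^2\le C$. The Cauchy--Schwarz inequality gives
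\[
|\xi|_h^{s+1}|f^\delta(0)-f(0)|\le(\delta|\xi|_h^2)^{1/2}\mathfrak m,\qquad|\xi|_h^{s+1}|f^\delta(0)|\le(\delta|\xi|_h^2)^{-1/2}\mathfrak m.
\]
The sum of $\min\{\delta|\xi|_h^2,(\delta|\xi|_h^2)^{-1}\}$ over all dyadic $\delta$ is at most $4$. Hence one of our $M$ values of $\delta$ satisfies
\[
\|\Lambda_h^{s+1}\tilde U^\delta(0)\|\le\|\Lambda_h^{s+1}\tilde U(0)\|+CM^{-1/2}.
\]
Moreover $\|\tilde U^\delta(0)\|\le C_q\delta^{-1/2}$. Taking first $M$ and then $R_0$ large, we obtain from \eqref{cut} the analogue of \eqref{bulk} for the initial term.

Altogether $E^h(V)+\iint V^2d\nu\,dt\le(1+3\beta)^2$. Lemma \ref{freeze} finishes the proof, with $\beta$ small and $\delta_1=4^{-M}$.
\end{proof}

On the band $B$ the operator $A_0$ turns out to be negligible, and every frequency leads to a static estimation problem. For $s\ge d$ and $z>0$ we put
\[
Q_z(f)=z^2\|f/b\|_s^2+\int f^2d\mu,\qquad\Sigma_z(x;\mu)=\sup_{f\in H^s}\big(2f(x)-Q_z(f)\big).
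\]

\begin{definition}
A continuous family $(f_z)_{z\in\cZ}$ in $H^{s+2}$, which may depend on $m$, $x$ and $\mu$, is \emph{admissible} if, uniformly in $x$ and $\mu$,
\[
\varepsilon\int_\cZ z^2\|f_z\|_s^2\,dz=O(g),\qquad\varepsilon\int_\cZ z^2\|f_z\|_{s+2}^2\,dz=o(gh^{-4}).
\]
Its \emph{value} and its \emph{defect} are
\[
Y(x)=\gamma^2\varepsilon\int_\cZ\big(2f_z(x)-Q_z(f_z)\big)dz,\qquad\dft(x)=\gamma^2\varepsilon\int_\cZ\Sigma_z(x;\mu)\,dz-Y(x).
\]
Both are zero if $\cZ=\emptyset$.
\end{definition}

\begin{theorem}\label{point}
Let $\mu$ be $q$-regular. The following estimates hold for admissible families, uniformly in $x$ and $\mu$.
\begin{enumerate}
\item Fix $L$ and $R$. Let $x=x_0+hy$ with $y\in D_R$, and let $\nu$ be rescaled about $x_0$. Put $\nu'=\nu$ if $s<d$, and $\nu'=\infty\nu$ if $s\ge d$. Then
\[
p(x)\ge Y(x)+h^\alpha p_R(x_0;y,\nu')-o(e).
\]
\item For $\eta\in(0,1)$ there are $L$ and $R_0$, depending on $\eta$ and $q$, such that, with $\nu$ rescaled about $x$,
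\[
p(x)\le Y(x)+(1+\eta)h^\alpha p_{R_0}(x;0,\nu)+\eta e+C\eta^{-1}\dft(x)+o(e).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{time} and \ref{apriori}, we may replace $p$ by $p_J$. Let $w$ be the function, even if $J=\R$, with $w_\omega=\gamma\varepsilon^2f_{\varepsilon\omega}1_B(\omega)$. If $B=\emptyset$, then $w=0$. Otherwise admissibility, interpolation and $\omega\ge h^{-2}$ on $B$ give
\[
\|w_t\|_{L^2H^s}=O(g^{1/2}),\qquad\|w\|_{L^2H^{s+2}}+h\|w_t\|_{L^2H^{s+1}}=o(g^{1/2}).
\]
Hence $\|w(0)\|_{s+1}^2\le2\|w\|_{L^2H^{s+2}}\|w_t\|_{L^2H^s}=o(g)$.

In $E_J(w,u)$, the initial term and the terms containing $A_0w$ are therefore $o(e^{1/2})E_J(u)^{1/2}$. So is $\int_J\langle w_t/b,A_0u/b\rangle_sdt$ after an integration by parts in time, because $\langle f/b,A_0f'/b\rangle_s$ is bounded on $H^{s+j}\times H^{s+2-j}$ for $j=0,1,2$. It follows that
\begin{align}
\cE_J(w,u)&=\int_J\langle w_t/b,u_t/b\rangle_s\,dt+S\iint wu\,d\mu\,dt+o(e^{1/2})E_J(u)^{1/2}\label{fast1}\\
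&=\gamma\int_BQ_{\varepsilon\omega}(f_{\varepsilon\omega},u_\omega)\,d\omega+o(e^{1/2})E_J(u)^{1/2}.\label{fast2}
\end{align}
In particular, $2w(0,x)-\cE_J(w)=Y(x)+o(e)$.

1. Let $V$ be the maximizer for $p_R(x_0;y,\nu')$, so that $E_{x_0}(V)\le C_R$. Put $u=h^\alpha V(t/h^2,(\cdot-x_0)/h)$. By Lemma \ref{freeze},
\[
2u(0,x)-\cE_J(u)=h^\alpha p_R(x_0;y,\nu')+o(e).
\]
If $w\ne0$, then $s\ge d\ge1$, the function $u$ vanishes at the sensors, and $\|u_t\|_{L^2H^{s-1}}\le C_Rh^{1+\alpha/2}$. Thus \eqref{fast1} gives $\cE_J(w,u)=o(e)$. We use $w+u$ as a test function for $p_J(x)$.

2. Writing the test functions as $w+u$, we have the identity
\[
p_J(x)=2w(0,x)-\cE_J(w)+\sup_{\cE_J(u)\le1}\big(u(0,x)-\cE_J(w,u)\big)^2.
\]
The functional $f\mapsto f(x)-Q_z(f_z,f)$ has the squared norm $\Sigma_z-2f_z(x)+Q_z(f_z)$ with respect to $Q_z$. Also $\int_BQ_{\varepsilon\omega}(u_\omega)\,d\omega\le C\varepsilon^2$. So \eqref{fast2} implies
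\[
\Big|\gamma\int_Bu_\omega(x)\,d\omega-\cE_J(w,u)\Big|^2\le C\dft(x)+o(e).
\]
We choose $\delta_0$ and $L$ by Lemma \ref{apriori} with a tolerance $\eta'$, and then $R_0$ and $\delta$ by Lemma \ref{local} with the tolerance $\eta/3$. This gives
\[
|u(0,x)-\cE_J(w,u)|\le\big((1+\tfrac\eta3)h^\alpha p_{R_0}(x;0,\nu)\big)^{1/2}+C\big(\eta'e+\dft(x)+o(e)\big)^{1/2}.
\]
Squaring proves the claim if $\eta'$ is a small multiple of $\eta^2$.
\end{proof}

We now identify the contribution of the fast frequencies. For a finite measure $\mu$, let $\rho_\mu$ be the density of its absolutely continuous part. We define
\begin{equation}\label{G}
G(\mu)=\begin{cases}\displaystyle c_*\int_\T b\,\rho_\mu^{-1/2}dx,\qquad c_*=\frac{c_\tau|\mathbb S^{d-1}|}{n(2\pi)^d},&s=d,\\[2ex]\displaystyle\gamma^2\int_\T\int_0^\infty\Sigma_z(x;\mu)\,dz\,dx,&s>d.\end{cases}
\end{equation}
For $s>d$, let $G_L$ be the same integral over $z\in[1/L,L]$. In this case $G(dx)<\infty$, since $\Sigma_z(x;dx)\le C\min\{z^{-2},z^{-d/s}\}$. If $\mu=\rho\,dx$ with $\rho$ and $1/\rho$ bounded, the spectral theorem shows that $G(\mu)=c_\tau\tr P$, where $P\ge0$ solves $P\rho P=b\Lambda^{-2s}b$.

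\begin{lemma}\label{track}
Let $s\ge d$ and $\theta>0$. Fix $L$ and $\eta\in(0,1)$, and let the layouts $\mu$ be $q$-regular.
\begin{enumerate}
\item If $s>d$, then $G_L$ is weakly continuous, and there is an admissible family with $\dft\le\eta g$.
\item Let $s=d$, and let $\Omega$ be a closed cube with side $1/k$ and centre $x'$. Suppose that $\limsup\mu(\Omega^+)\le\rho|\Omega|$ for some $\rho>0$ and some neighbourhood $\Omega^+$ of $\Omega$. Then there is an admissible family with
\[
\int_\Omega Y\,dx\ge g\,c_*b(x')\rho^{-1/2}|\Omega|\,(1-2/L)\big(1-\eta-C/k-o(1)\big).
\]
\item Let $s=d$, let $\Omega$ be an open cube, and let $\rho=\rho_m$ stay between positive bounds. Suppose that $\mu(D)/(\rho|D|)\to1$ for cubes $D\subset\Omega$ whose side divided by $h$ tends to infinity. Then there is an admissible family with
\[
Y(x)\le g\,c_*b(x)\rho^{-1/2}+o(g),\qquad\dft(x)\le\eta g+o(g),
\]
uniformly on compact subsets of $\Omega$.
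\end{enumerate}
\end{lemma}
\begin{proof}
1. The embedding $H^s\subset C(\T)$ is compact. Hence the maximizer for $\Sigma_z(x;\mu)$ depends continuously, in $H^s$, on $x$, on $z\in[1/L,L]$ and on $\mu$ in the weak topology. For masses at most $3$, these maximizers form a compact set. We take for $f_z$ their Fourier truncations at a sufficiently large fixed frequency.

For $s=d$, let $\|\varphi\|_*^2=\|\Lambda_0^d\varphi\|^2+\|\varphi\|^2$ on $H^d(\R^d)$, and let $\varphi_*$ represent the evaluation at $0$. Then
\[
2\varphi(0)-\|\varphi\|_*^2=\varphi_*(0)-\|\varphi-\varphi_*\|_*^2,\qquad\varphi_*(0)=\frac{\pi|\mathbb S^{d-1}|}{2d(2\pi)^d},
\]
and consequently
\begin{equation}\label{log}
\gamma^2\varepsilon\,\varphi_*(0)\int_\cZ\frac{dz}z=(1-2/L)\,c_*g.
\end{equation}
We choose $\varphi\in C_c^\infty(\R^d)$ close to $\varphi_*$ and put
\[
f_z=\frac1{\rho a^d}\,\varphi\Big(\frac{\cdot-x}a\Big),\qquad a^d=\frac z{\bar b\rho^{1/2}},
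\]
with $\bar b=b(x')$ in part 2 and $\bar b=b(x)$ in part 3. Since $\theta>0$, we have $h\le CS^{-1/n}(\log S)^{1/\alpha}$. So $a\to0$ and $a/h\to\infty$ uniformly on $\cZ$. The family is admissible, because $z^2\|f_z\|_d^2=O(1/z)$ and $z^2\|f_z\|_{d+2}^2=O(a^{-4}/z)$. Note that $(\rho a^d)^{-1}=\bar b\rho^{-1/2}/z$.

2. As $\Lambda^{2d}$ is a differential operator, scaling gives
\[
z^2\|f_z/b\|_d^2=(\rho a^d)^{-1}\big(\|\Lambda_0^d\varphi\|^2+O(1/k)+o(1)\big),\qquad x\in\Omega.
\]
By Fubini's theorem, $\int_\Omega\int f_z^2\,d\mu\,dx\le\rho^{-2}a^{-d}\|\varphi\|^2\mu(\Omega^+)$ for large $m$. The claim follows from \eqref{log}.

3. We substitute $F(y)=(\rho a^d)^{1/2}f(x+ay)$. Then $Q_z(f)$ becomes
\[
Q'(F)=\|\Lambda_a^d(F\,\bar b/b)\|^2+\int F^2d\mu',
\]
where $\mu'$ converges vaguely to Lebesgue measure along every sequence of the permitted $x$ and $z$. So $Q'(\varphi)\to\|\varphi\|_*^2$, and \eqref{log} gives the bound for $Y$.

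Now take any sequence with $Q_z(f)\le1$. By \eqref{samp} with $l=d$, the functions $F$ are bounded in $H^d(\T_a)$ by a constant independent of $\varphi$. A subsequence converges locally uniformly, and weakly in $H^d_{\rm loc}$, to some $F_\infty\in H^d(\R^d)$ with the same bound. Along it,
\[
(\rho a^d)^{1/2}\big(f(x)-Q_z(f_z,f)\big)=F(0)-Q'(\varphi,F)\to\langle\varphi_*-\varphi,F_\infty\rangle_*.
\]
Hence $\Sigma_z-2f_z(x)+Q_z(f_z)\le C'z^{-1}(\|\varphi-\varphi_*\|_*^2+o(1))$ uniformly, with $C'$ independent of $\varphi$. We integrate over $\cZ$ and take $\varphi$ close enough to $\varphi_*$.
\end{proof}

\section{Convergence of optimal observation and control locations}\label{s5}
For a finite measure $\mu$ we put $I_\lambda(\mu)=\int_\T\Phi_\lambda(x,\rho_\mu(x))\,dx$. The limit cost is the convex functional
\[
\cI_\theta=\begin{cases}(1-\theta)I_\lambda,\quad\lambda=((1-\theta)/\theta)^{n/\alpha},&s<d,\ \theta<1,\\ I_0,&s<d,\ \theta=1,\\ \theta G+(1-\theta)I_\infty,&s\ge d,\end{cases}
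\]
where terms with the coefficient zero are omitted. We call a sequence $r^m\in\T^m$ \emph{asymptotically optimal} if $\ell(r^m)/\hat\ell_m\to1$.

\begin{theorem}\label{main}
Consider the system \eqref{sys} with the observations \eqref{obs}, where $s\ge0$, $2s+2>d$ and $\tau\in[0,T]$, and assume \eqref{regime}.
\begin{enumerate}
\item If $\mu_{r^m}\to\bar\mu$ weakly, then $\liminf\ell(r^m)/e\ge\cI_\theta(\bar\mu)$.
\item For every probability measure $\bar\mu$ there are $r^m\in\T^m$ with $\mu_{r^m}\to\bar\mu$ and $\ell(r^m)/e\to\cI_\theta(\bar\mu)$.
\item The functional $\cI_\theta$ attains its minimum over the probability measures, and
\[
\frac{\hat\ell_m}{g(m/\sigma_m^2)+m^{-\alpha/d}}\longrightarrow\min\cI_\theta\in(0,\infty).
\]
If $r^m$ is asymptotically optimal, every weak limit point of $\mu_{r^m}$ is a minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
We divide $\T$ into $k^d$ cubes $\Omega_j$ with side $1/k$ and centres $x_j$. Up to a volume $o(1)$, each $\Omega_j$ is filled by a regular array of disjoint open cubes of side $hR$, which we call cells. The rescaled measure $X$ of a cell $D$ satisfies $X(D_R)/R^d=\mu(D)/|D|$. If $\theta=1$ and $s\ge d$, the terms with $h^\alpha$ in Theorem \ref{point} are $o(e)$, and the arguments on $\Phi_\lambda$ below are omitted.

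1. Fix $q$, $L$, $k$ and $R$. We add the lattice to $\mu_{r^m}$, which does not increase the cost, and obtain $q$-regular layouts $\mu$. Their weak limit points are at most $\bar\mu+2q^{-d}dx$. Put
\[
\rho_j=\bar\mu(\overline{\Omega_j})/|\Omega_j|+3q^{-d}.
\]
For large $m$, the mean of $X(D_R)/R^d$ over the cells of $\Omega_j$ is at most $\rho_j$.

We integrate Theorem \ref{point}.1 over the cells and use $p\ge Y-o(e)$ on the rest of $\T$. If $0<\lambda<\infty$, replacing $Sh^n$ by $\lambda$ changes $p_R$ by a factor $1+o(1)$. If $\lambda=\infty$, it does not increase $p_R$. If $\lambda=0$, then $Sh^n=1$. So the definition of $\Phi_{\lambda,R}$ gives
\[
\ell(r^m)\ge\int_\T Y\,dx+(1-C/k)\,h^\alpha\sum_j|\Omega_j|\,\Phi_{\lambda,R}(x_j,\rho_j)-o(e).
\]
We divide by $e$ and let $m$, $R$, $k$ and $q$ tend to infinity in this order. By Lebesgue's differentiation theorem, the step functions with the values $\rho_j$ tend to $\rho_{\bar\mu}+3q^{-d}$ almost everywhere. Theorem \ref{cell}, Fatou's lemma and monotone convergence show that the lower limit of the sum is at least $I_\lambda(\bar\mu)$. Here we use that $\Phi_\lambda(x,\rho)\to\infty$ as $\rho\to0$, which follows from the two power laws and $\Phi_\lambda\ge\Phi_\infty$ for $\lambda>0$.

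It remains to treat $Y$ when $s\ge d$ and $\theta>0$. For $s>d$, Lemma \ref{track}.1 gives
\[
\liminf g^{-1}\int_\T Y\,dx\ge G_L(\bar\mu+2q^{-d}dx)-\eta.
\]
For $s=d$, we apply Lemma \ref{track}.2 to every $\overline{\Omega_j}$ with $\rho=\rho_j$ and pass to the limit in $k$ as above. In both cases we obtain the lower bound $G(\bar\mu)$ as $q\to\infty$, $\eta\to0$ and $L\to\infty$.

2. By part 1, we may assume $\cI_\theta(\bar\mu)<\infty$ and need only bound the upper limit. For $\beta\in(0,1)$ let
\[
\mu^\beta=(1-\beta)\bar\mu+\tfrac\beta2\,dx.
\]
Choose $q$ with $2q^{-d}\le\beta/8$, then $\eta<\beta/8$, and then $L$ and $R_0$ from Theorem \ref{point}.2. Finally fix $k$ and $R>2R_0$. We take the $\Omega_j$ half-open and put $\rho_j=\mu^\beta(\Omega_j)/|\Omega_j|$.

If $\theta=1$, we place a regular grid of $(1+o(1))m\rho_j|\Omega_j|$ sensors in $\Omega_j$. If $\theta<1$, we choose counting measures $X_i$ and rational weights $t_i$ with
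\[
\sum_it_iF_R(x_j;\lambda X_i)\le\Phi_\lambda(x_j,\rho_j)+\eta,\qquad\rho_j\le R^{-d}\sum_it_iX_i(D_R)\le\rho_j+\eta.
\]
This is possible because additional points do not increase $F_R$. We copy the $X_i$ into the cells of $\Omega_j$ in a fixed periodic order with the frequencies $t_i$.

In both cases we add the lattice and call the layout $\mu$. It uses at most $m$ sensors for large $m$. The remaining $O(\beta m)$ sensors are placed arbitrarily and ignored in the estimate. The full empirical measure is within $O(\beta+1/k)$ of $\bar\mu$ in the bounded Lipschitz metric.

We discard the points which are outside the cells, within $hR_0$ of the boundary of a cell, or within $1/(kR)$ of the boundary of some $\Omega_j$. They have volume at most $C(R_0+1)/R+o(1)$, and $p\le C_qe$ there. At the other points we apply Theorem \ref{point}.2. If $x\in\Omega_j$ has the coordinate $y$ in a cell whose grid or pattern has the rescaled measure $X$, then
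\[
p_{R_0}(x;0,\nu)\le(1+C/k)\,p_R(x_j;y,Sh^nX).
\]
The mean of $p_R(x_j;y,Sh^nX)$ over the cells of $\Omega_j$ is at most $\Phi_\lambda(x_j,\rho_j)+\eta+o(1)$. For $\theta<1$ this follows from $Sh^n\to\lambda$. For $\theta=1$ and $s<d$ it follows from $X\to\rho_jdy$ and $F_R(x_j;\rho_jdy)\le\Phi_0(x_j,\rho_j)$. By monotonicity and convexity,
\[
\sum_j|\Omega_j|\Phi_\lambda(x_j,\rho_j)\le(1+C/k)I_\lambda(\mu^\beta)\le(1+C/k)\big(I_\lambda(\bar\mu)+\beta I_\lambda(\tfrac12dx)\big).
\]

Now let $s\ge d$ and $\theta>0$. We take the family from Lemma \ref{track}.1 or \ref{track}.3 with the tolerance $\eta^2$. Part 3 of that lemma applies, because on $\Omega_j$ the layout is a sum of two periodic arrays with periods $O(h)$ and total density at least $\rho_j$. For $s=d$, Jensen's inequality bounds the integral of $Y/g$ over the retained points by $(1+C/k)G(\mu^\beta)+o(1)$. For $s>d$ this integral is at most $G_L(\mu)$. Since $\mu$ dominates a measure with the masses $\mu^\beta(\Omega_j)+o(1)$ on the $\Omega_j$, weak continuity gives
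\[
\limsup_{k\to\infty}\,\sup_R\,\limsup_{m\to\infty}G_L(\mu)\le G_L(\mu^\beta)\le G(\mu^\beta).
\]
In both cases $G(\mu^\beta)\le(1-\beta)^{-1}G(\bar\mu)$.

We let $m\to\infty$, $R\to\infty$, $k\to\infty$, $\eta\to0$ and $\beta\to0$ in this order, and take a diagonal sequence.

3. The probability measures on $\T$ are weakly compact. So parts 1 and 2 imply the existence of a minimizer, the convergence of $\hat\ell_m/e$ and the statement on limit points. The minimum is positive and finite, because $\cI_\theta$ is positive and $\cI_\theta(dx)<\infty$.
\end{proof}

\begin{corollary}\label{dens}
In the setting of Theorem \ref{main}, suppose that $s\ge d$ or $\theta\in\{0,1\}$. Then $\cI_\theta$ has a unique minimizer $\hat\mu$, and $\mu_{r^m}\to\hat\mu$ for every asymptotically optimal sequence. In the three cases
\[
(f,\beta)=\begin{cases}(Z,\ \alpha/d),&\theta=0,\\ (\psi,\ \alpha/n),&\theta=1,\ s<d,\\ (c_*b,\ 1/2),&\theta=1,\ s=d,\end{cases}
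\]
the measure $\hat\mu$ is proportional to $f^{1/(1+\beta)}dx$, and $\min\cI_\theta=\big(\int_\T f^{1/(1+\beta)}dx\big)^{1+\beta}$.
\end{corollary}
\begin{proof}
In the three cases $\cI_\theta(\mu)=\int f\rho_\mu^{-\beta}dx$, and H\"older's inequality gives the result. For $s=d$ and any $\theta$, the integrand is strictly decreasing and strictly convex in $\rho$. So a minimizer has no singular part and is unique.

For $s>d$ and $\theta>0$ it suffices to show that $G$ is strictly convex where it is finite. Suppose that equality holds at the midpoint of $\mu_0$ and $\mu_1$. Then for some $z$ and almost all $x$, the problems $\Sigma_z(x;\mu_0)$ and $\Sigma_z(x;\mu_1)$ have the same maximizer. These $\delta_x$ span a dense subspace of $H^{-s}$. So the two forms $Q_z$ have the same inverse and coincide. Evaluating them at $(f,1)$ gives $\mu_0=\mu_1$.
\end{proof}

The convex relaxation of the location problem distributes the total precision $S<\infty$ according to an arbitrary probability measure $\mu$. Its value $\ell^{\rm rel}(S)=\inf_\mu\int_\T p\,dx$ is a lower bound for $\hat\ell_m$. The next theorem determines when $m$ sensors reach this bound, so that their number and their quality can be exchanged.

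\begin{theorem}\label{relax}
Consider \eqref{sys} and \eqref{obs} with $s\ge0$, $2s+2>d$, $\sigma_m>0$ and $S=m/\sigma_m^2\to\infty$. Then $\ell^{\rm rel}(S)/g(S)\to\min\cI_1$, and
\[
\hat\ell_m/\ell^{\rm rel}(S)\to1\quad\text{if and only if}\quad m^{-\alpha/d}=o(g(S)).
\]
\end{theorem}
\begin{proof}
For fixed $S$, the cost is weakly continuous in $\mu$, since the functions $\int_0^Tu^2dt$ with $E(u)\le1$ are uniformly bounded and Lipschitz. Hence $\ell^{\rm rel}(S)$ is the limit, as $m'\to\infty$, of the minimal cost of $m'$ sensors with $\sigma^2=m'/S$. We let $m'$ grow fast enough with $S$ and apply Theorem \ref{main} with $\theta=1$. This proves the first claim and the sufficiency.

If the condition fails, then \eqref{regime} holds along a subsequence with some $\theta<1$, and $\ell^{\rm rel}/e\to\theta\min\cI_1$. We must show $\min\cI_\theta>\theta\min\cI_1$. For $\theta=0$ or $s\ge d$ this follows from $\min I_\infty>0$. In the remaining case, Theorem \ref{cell}.3 gives for a minimizer $\hat\mu$
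\[
(1-\theta)I_\lambda(\hat\mu)>(1-\theta)\lambda^{-\alpha/n}I_0(\hat\mu)=\theta I_0(\hat\mu)\ge\theta\min\cI_1.\qedhere
\]
\end{proof}

The duality between filtering and linear-quadratic control, as used in \cite{WJE}, transfers these results to point actuators.

\begin{corollary}
Under the assumptions of Section \ref{s2}, consider the control system
\[
z_t+A(T-t)^*z=\sum_{i=1}^m\varphi_i(t)\delta_{r_i},\qquad z(0)=z_0\in L^2(\T),
\]
with the cost $\|b_0z(T)\|_{-s-1}^2+\int_0^T\|b(T-t)z\|_{-s}^2+\sigma^2|\varphi|^2\,dt$. Let $\langle z_0,\Pi_rz_0\rangle$ be its infimum over $\varphi\in L^2(0,T;\R^m)$. Then Theorem \ref{main}, Corollary \ref{dens} and Theorem \ref{relax}, with $\tau=T$, hold for $\ell(r)=\tr\Pi_r$.
\end{corollary}
\begin{proof}
By transposition, $\langle u(T),z_0\rangle+\sum_i\int_0^T\varphi_i(T-t)\,dy_i$ equals
\[
\langle u(0),z(T)\rangle+\int_0^T\langle\Lambda^{-s}(b(t)z(T-t)),dW\rangle+\sigma\sum_i\int_0^T\varphi_i(T-t)\,dW_i.
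\]
The variance of this expression is the cost. Hence $\Pi_r=P_r(T|T)$.
\end{proof}

\section{Application}\label{s6}
We interpret $u$ as the perturbation of a concentration, $v$ as the wind, $K=\kappa I$ as the diffusivity and $b$ as the amplitude of an uncertain emission. In contrast to the example in \cite{WJE}, there is diffusion in all directions and the model error does not vanish. Let $\tau>0$. The functional $\cI_\theta$ involves only $\kappa$ and $b$ at the time $\tau$. So the wind, the reaction term and the earlier values of the coefficients do not affect the leading term.

For exact sensors, Theorem \ref{cell}.1 and Corollary \ref{dens} give the optimal density
\[
\hat\rho\propto(b^2/\kappa)^{d/(2s+2)}
\]
for both the filter and the smoother.

For a fixed noise level $\sigma>0$ we have $\theta=1$. If $s<d$ and $0<\tau<T$, polar coordinates in \eqref{symbol} yield, with Euler's beta function $\mathrm B$,
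\[
\psi=\frac{|\mathbb S^{d-1}|}{2n(2\pi)^d}\,\mathrm B\Big(\frac{d-s}n,\frac\alpha n\Big)\,b^{2(d+2)/n}\kappa^{-2(d-s)/n}.
\]
The symbol of the filter in \eqref{symbol} is the mean of the symbols of the smoother over the densities in $(0,\rho)$. This is an instance of the relation of Guo, Shamai and Verd\'u \cite{GSV}. So for the filter, $\psi$ is multiplied by $n/(d+2)$. For $s\ge d$ the corresponding factor is $2$, by \eqref{G}. At a fixed noise level, the filter and the smoother for the same time $\tau>0$ therefore have the same optimal distribution.

Three common models are listed below, with the densities given up to normalization. The relaxation is asymptotically exact if and only if $\sigma_m^2$ divided by the threshold tends to infinity.

\begin{center}
\begin{tabular}{lccc}
\toprule
model error&white&Whittle&exponential\\
$(d,s)$&$(1,0)$&$(2,2)$&$(3,2)$\\
\midrule
order of $\hat\ell_m$ for $\theta=1$&$S^{-1/4}$&$S^{-1/2}\log S$&$S^{-3/8}$\\
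$\hat\rho$ for $\theta=1$&$b^{6/5}\kappa^{-2/5}$&$b^{2/3}$&$b^{10/11}\kappa^{-2/11}$\\
order of $\hat\ell_m$ for $\theta=0$&$m^{-1}$&$m^{-2}$&$m^{-1}$\\
$\hat\rho$ for $\theta=0$&$b\,\kappa^{-1/2}$&$b^{2/3}\kappa^{-1/3}$&$b\,\kappa^{-1/2}$\\
threshold for $\sigma_m^2$&$m^{-3}$&$m^{-3}(\log m)^{-2}$&$m^{-5/3}$\\
\bottomrule
\end{tabular}
\end{center}

The Whittle model error is the one used in \cite{SKS}, \cite{SK}, here with unit range. For its Kalman filter with fixed $\sigma>0$ we obtain
\[
\hat\ell_m=\frac{1+o(1)}{16\pi}\Big(\int_\T b(T,x)^{2/3}dx\Big)^{3/2}\,\frac{\sigma\log m}{\sqrt m}.
\]
In this model, noisy sensors are distributed according to the emission uncertainty alone, whereas accurate sensors also favour regions of weak diffusion.

\end{document}
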